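# Batch Selection and the Optimal Critical Batch Size for Training Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a wide neural network, SGD with uniformly sampled batches stops benefiting from larger batches once it is as fast as full-batch gradient descent. This can happen at a constant batch size. We determine how far the linear speedup extends when the batches may be chosen. Let $n$ be the number of examples, and let $\kappa\ge n$ be the ratio of the largest squared gradient norm of the network to the smallest eigenvalue of its tangent kernel. On every dataset with a nonsingular kernel, plain SGD with batches of size at most $b$, selected from a small random pool, converges in $\tilde O((\kappa/b+\kappa^{1/3})\log(1/\varepsilon))$ steps. The largest eigenvalue of the kernel plays no role, and the critical batch size becomes $\kappa^{2/3}\ge n^{2/3}$. Up to logarithms, no choice of batches, stepsizes or momentum does better in the worst case.

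## 1 Introduction

Larger batches shorten training only up to a critical batch size (Golmant et al., 2018; Shallue et al., 2018). Ma et al. (2018) explained this for interpolating least squares. Building on Liu et al. (2023), the paper Anonymous (n.d.) extended the explanation to wide neural networks. Let $K$ be the Neural Tangent Kernel (NTK) at initialization, $\lambda$ its smallest eigenvalue, and $\gamma$ the largest squared norm of the network's gradient at a training point. With uniformly sampled batches of size $b$, SGD halves the error in

$$O\left(\frac{\gamma/b+\|K\|_{\rm op}}{\lambda}\right)\tag{1.1}$$

steps. The speedup therefore ends at $b=\gamma/\|K\|_{\rm op}$. This number is bounded by a constant whenever the average of the network's gradients has norm comparable to $\sqrt\gamma$, however large the dataset is.

The second term of (1.1) is the cost of full-batch gradient descent, so it looks like a limit of the update rule itself. We show that it comes from the way the batches are drawn, and we identify the limit that remains when they can be chosen.

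**Theorem 1.1 (Informal).** *Consider a sufficiently wide network on any dataset with $\lambda>0$, and set $\kappa=\gamma/\lambda$. There is a rule for selecting batches of size at most $b$ with which SGD, without momentum and with stepsize proportional to the batch size, reaches accuracy $\varepsilon$ in*

$$\tilde O\left(\left(\frac{\kappa}{b}+\kappa^{1/3}\right)\log\frac1\varepsilon\right)$$

*steps. Conversely, $\Omega(\kappa/b+\kappa^{1/3})$ steps are necessary on some linear least squares problems, whatever batches, stepsizes and momentum are used.*

Since $n\lambda\le\operatorname{tr}K\le\gamma$, linear scaling now always extends to $b=n^{2/3}$. When $\|K\|_{\rm op}\asymp\gamma$, the guarantees compare as follows, with logarithms omitted.

| Method | Steps | Critical batch size |
|---|---|---|
| Uniform batches (Anonymous, n.d.) | $\kappa$ | $1$ |
| Uniform batches with acceleration (Woodworth & Srebro, 2021; convex losses) | $\kappa/b+\kappa^{1/2}$ | $\kappa^{1/2}$ |
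| Selected batches, no acceleration (this work) | $\kappa/b+\kappa^{1/3}$ | $\kappa^{2/3}$ |

Existing work on batch selection does not give such a bound. Importance sampling, coresets and balanced orderings (Needell et al., 2014; Mirzasoleiman et al., 2020; Lu et al., 2022) aim to imitate the full gradient, so their guarantees are at best those of gradient descent. Greedy rules and iterative teaching (De Loera et al., 2017; Liu et al., 2017) pick one example per step. Joint selection of a batch saves iterations empirically (Evans et al., 2024; Wang et al., 2024), but we know of no earlier guarantee like Theorem 1.1. Other remedies change the update, through preconditioning (Ma & Belkin, 2019), block projections (Needell & Tropp, 2014) or momentum (Jain et al., 2018; Garg & Dereziński, 2026; Morwani et al., 2026). Momentum can also reduce the term $\kappa/b$ when $\kappa\gg n$, which we do not attempt.

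The main obstacle is that an example can push the parameters only in the direction set by the current sign of its residual. We construct a polygonal path with few edges, each of which uses only examples whose residuals stay large and keep their sign. We then follow the path by accepting or rejecting examples.

Several ingredients have precedents. The path resembles least angle regression (Efron et al., 2004). The count of its edges adapts the width reduction idea of Christiano et al. (2011). The exponent $1/3$ also arises for conjugate gradients under a trace bound, by the argument of Axelsson & Lindskog (1986). The acceptance rule is a one-sided version of the self-balancing walk of Alweiss et al. (2021), analyzed through moment generating functions as in Dwivedi & Mackey (2021).

Our theorems count parameter updates, not wall-clock time. The rule reads the residuals and the Gram matrix of a random pool of $\tilde O(b^{3/2})$ examples, and then performs a sequential computation polynomial in $b$. A block projection could be computed from the same information. The point of the theorem is that the SGD update alone suffices.

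## 2 Main assumptions and known results

We study the problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\frac1{2n}\sum_{i=1}^n r_i(w)^2,\qquad r_i(w)=f_i(w)-y_i .\tag{2.1}$$

A *batch* is a multiset $S$ of at most $b$ indices, counted with multiplicity. As in sampling with replacement, an index may repeat. One *step* is

$$w^+=w-h\sum_{i\in S}r_i(w)\nabla f_i(w),\tag{2.2}$$

where $h>0$ is fixed throughout training. This is minibatch SGD with stepsize $h|S|$, the linear scaling rule of Goyal et al. (2017). Batches smaller than $b$ must be allowed: if all examples coincide and $h\gamma b>2$, every batch of size $b$ increases the error of a linear model.

Fix an initial point $w_0$. Write $\phi_i=\nabla f_i(w_0)$ and $K_{ij}=\frac1n\langle\phi_i,\phi_j\rangle$. Let $\mathbb B$ be the closed ball of radius $R$ around $w_0$.

**Assumption 1.** There are constants $0<\lambda\le\gamma$ with the following properties.

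1. **(Boundedness)** $\|\phi_i\|^2\le\gamma$ for all $i$.
2. **(Conditioning)** Every nonzero eigenvalue of $K$ is at least $\lambda$.
3. **(Interpolation)** $r(w)\in\operatorname{range}K$ for all $w\in\mathbb B$.

**Assumption 2 (Near linearity).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb B$, with $L\le c_0\lambda/(R\sqrt\gamma)$ and $c_0=10^{-7}$.

The third item of Assumption 1 holds if $K$ is nonsingular. It also holds if the $f_i$ are affine and $\min\mathcal L=0$. Up to its constant, Assumption 2 is the condition under which Anonymous (n.d., Theorem 4.1) proves (1.1) for $b=1$. We have not optimized any constants.

For uniform sampling with a constant stepsize, the second term of (1.1) cannot be removed. On an affine problem the mean iterate follows gradient descent, which needs order $\|K\|_{\rm op}/\lambda$ steps from a worst-case start.

Set $\kappa=\gamma/\lambda$ and $\mathcal V=\operatorname{span}\{\phi_i\}$. Every $v\in\mathcal V$ satisfies

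$$\lambda\|v\|^2\le\frac1n\sum_i\langle\phi_i,v\rangle^2\le\max_i\langle\phi_i,v\rangle^2\le\gamma\|v\|^2.\tag{2.3}$$

We measure the error by the unique vector $e(w)\in\mathcal V$ with $\langle\phi_i,e(w)\rangle=r_i(w)$ for all $i$. Thus $\lambda\|e(w)\|^2\le2\mathcal L(w)\le\gamma\|e(w)\|^2$. For affine $f_i$, the norm $\|e(w)\|$ is the distance to the solution set.

Assumption 2 enters only through the following lemma.

**Lemma 2.1 (Linearization).** *Suppose that consecutive steps (2.2) lead from $w$ to $w'$. Let $i_j$ be the examples used, let $s_j$ be their residuals at the time of use, and put*

$$u=h\sum_js_j\phi_{i_j},\qquad \mu=h\sum_j|s_j|.$$

*If all iterates before $w'$ lie in $\mathbb B$, then $\|w'-w+u\|\le c_0\sqrt\lambda\,\mu$. If also $w'\in\mathbb B$, then*

$$\max_i|r_i(w')-r_i(w)+\langle\phi_i,u\rangle|\le3c_0\lambda\mu,\qquad \|e(w')-e(w)+u\|\le3c_0\sqrt\lambda\,\mu .$$

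*Proof.* On $\mathbb B$ we have $\|\nabla f_i-\phi_i\|\le LR\le c_0\sqrt\lambda$, which gives the first claim. It also shows that for $x,x'\in\mathbb B$,

$$|\langle\nabla f_i(x),\nabla f_k(x')\rangle-\langle\phi_i,\phi_k\rangle|\le2LR\sqrt\gamma+L^2R^2\le3c_0\lambda .$$

Applying the mean value theorem to $f_i$ along each step gives the second claim. The third follows from the second and (2.3). □

## 3 Choosing the batches

Fix a set $P$ of examples, an iterate $w\in\mathbb B$ and a budget $M\ge1$. Write $r_i=r_i(w)$, and assume that $\rho=\max_{i\in P}|r_i|$ is positive. The *linearized residuals* at a displacement $p$ are the numbers $r_i-\langle\phi_i,p\rangle$ for $i\in P$. We begin with the geometric fact behind the exponent $1/3$.

**Lemma 3.1 (A path with few edges).** *There is a polygonal path starting at $0$, with at most $12M^{1/3}$ edges of the form $\sum_{i\in P}\beta_i^k\phi_i$, that has the following properties.*

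*(a) All linearized residuals have magnitude at most $\rho$ along the path.*

*(b) If $\beta^k_i\ne0$, then throughout edge $k$ the $i$th linearized residual has the sign of $\beta_i^k$ and magnitude at least $\rho/8$.*

*(c) The mass $\sum_k\|\beta^k\|_1$ is at most $M\rho/\gamma$. Either equality holds, or all linearized residuals at the endpoint have magnitude at most $\rho/4$.*

*Proof.* **Construction.** Start from $p_1=0$. Let $r^k$ be the vector of linearized residuals at $p_k$, and let $\rho_k=\|r^k\|_\infty$. Call $i$ *large* if $|r_i^k|\ge\rho_k/2$, and define

$$v_k=\arg\min\left\{\|v\|:\ \operatorname{sign}(r_i^k)\langle\phi_i,v\rangle\ge|r_i^k|\ \text{ for all large }i\right\}.\tag{3.1}$$

The vector $e(w)-p_k$ is feasible. By the KKT conditions, $v_k=\sum_i\alpha_i\phi_i$, where $\alpha_i\neq0$ only if $i$ is large, its constraint is tight, and $\alpha_i$ has the sign of $r_i^k$. In particular,

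$$\|v_k\|^2=\sum_i\alpha_ir_i^k\le\rho_k\|\alpha\|_1.\tag{3.2}$$

Put $z_i=r_i^k-\langle\phi_i,v_k\rangle$. The linearized residual vector at $p_k+\theta v_k$ is $(1-\theta)r^k+\theta z$. Let $\theta_k$ be the largest $\theta\in[0,1]$ for which its sup norm is at most the *level* $(1-\theta)\rho_k$. By convexity, the same bound holds for all smaller $\theta$.

Set $\beta^k=\theta_k\alpha$ and $p_{k+1}=p_k+\theta_kv_k$. Stop, shortening the last edge, at the first moment when the level reaches $\rho/4$ or the accumulated mass reaches $M\rho/\gamma$.

Properties (a) and (c) hold by construction, provided that it stops. If $\alpha_i\ne0$, then $z_i=0$, so the $i$th residual along the edge is $(1-\theta)r_i^k$. Its magnitude is at least half the level, which proves (b).

**What happens at a vertex.** Consider an edge $k$ on which the construction does not stop, so that $\theta_k<1$. Then $t=\theta_k/(1-\theta_k)$ is the largest number with $\|r^k+tz\|_\infty\le\rho_k$. Hence some index $q$ has $z_q\neq0$ and

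$$\operatorname{sign}(z_q)(r_q^k+tz_q)=\rho_k .$$

It follows that $\rho_{k+1}=(1-\theta_k)\rho_k$.

We claim that $\operatorname{sign}(z_q)r_q^k<\rho_k/2$. Otherwise $q$ would be large and $z_q$ would have the sign of $r_q^k$, contradicting (3.1). Therefore

$$|z_q|\ge\frac{\rho_k}{2t}=\frac{\rho_{k+1}}{2\theta_k}.\tag{3.3}$$

Let $\Delta=v_{k+1}-(1-\theta_k)v_k$. At $p_{k+1}$ the index $q$ is large and its residual has the sign of $z_q$. Its constraint gives

$$\operatorname{sign}(z_q)\langle\phi_q,\Delta\rangle\ge\operatorname{sign}(z_q)\left(r_q^{k+1}-(1-\theta_k)\langle\phi_q,v_k\rangle\right)=|z_q|,$$

so $\gamma\|\Delta\|^2\ge z_q^2$. Every $i$ with $\alpha_i\ne0$ is also large at $p_{k+1}$, with unchanged sign. These constraints and (3.2) give

$$\langle v_k,v_{k+1}\rangle\ge\sum_i\alpha_ir_i^{k+1}=(1-\theta_k)\|v_k\|^2 ,$$

that is, $\langle v_k,\Delta\rangle\ge0$. Thus $\|v_{k+1}\|^2\ge(1-\theta_k)^2\|v_k\|^2+\|\Delta\|^2$. In terms of $N_k=\gamma\|v_k\|^2/\rho_k^2$, inequality (3.3) now yields

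$$N_{k+1}\ge N_k+\frac1{4\theta_k^2}.\tag{3.4}$$

The constraint of an index with $|r_i^k|=\rho_k$ shows that $N_k\ge1$. Hence $|z_q|\le\rho_k+\sqrt\gamma\|v_k\|\le2\rho_k\sqrt{N_k}$, and (3.3) gives

$$1/\theta_k=1+1/t\le5\sqrt{N_k}.\tag{3.5}$$

**Counting the edges.** Suppose the construction does not stop on the first $\nu$ edges. All sums below run over $k\le\nu$.

Since $\prod(1-\theta_k)\ge1/4$, we have $\sum\theta_k\le2$. By (3.2), edge $k$ has mass at least $\theta_kN_k\rho/(4\gamma)$, so $\sum\theta_kN_k\le4M$. With $A_k=N_k+M$, this gives

$$\sum\theta_kA_k\le6M.$$

On the other hand, (3.4) and (3.5) imply

$$\frac1{A_k}-\frac1{A_{k+1}}\ge\frac1{A_k+4\theta_k^2A_k^2}\ge\frac1{29(\theta_kA_k)^2}.$$

Summing gives $\sum(\theta_kA_k)^{-2}\le29/M$. By Hölder's inequality,

$$\nu^3\le\Big(\sum\theta_kA_k\Big)^2\sum(\theta_kA_k)^{-2}\le1044M .$$

So the construction stops, and the path has at most $11M^{1/3}+1\le12M^{1/3}$ edges. □

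We next turn the path into batches. Assume $h\gamma\le10^{-4}$, and set

$$B=\left\lfloor \frac{M}{16h\gamma}\right\rfloor\ge\frac{M}{32h\gamma}.$$

A **phase** on $P$, with an integer *quota* between $1$ and $B$, is the following procedure.

1. Compute the path of Lemma 3.1. Divide each $\beta^k$ into the fewest equal pieces of $\ell_1$ norm at most $h\rho/24$. List the nonzero entries of the pieces in order. This gives *proposals* $(i_j,a_j)$ for $j=1,\dots,J$, each consisting of an index and an amount.

2. Set $u_0=D_0=0$ and examine the proposals in turn. Let $s_j$ be the true residual of $i_j$ at the current iterate. Accept proposal $j$ with probability
$$\pi_j=\frac{a_j-\omega_j\langle\phi_{i_j},D_{j-1}\rangle}{h s_j},\qquad \omega_j=\frac{24|a_j|}{\rho}.$$
On acceptance, add $i_j$ to the pending batch and put $u_j=u_{j-1}+hs_j\phi_{i_j}$. Otherwise put $u_j=u_{j-1}$. In both cases put $D_j=u_j-\sum_{j'\le j}a_{j'}\phi_{i_{j'}}$.

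3. End the phase after the last proposal, or when the number of acceptances reaches the quota. End it also, and call it *aborted*, as soon as $\max_{i\in P}|\langle\phi_i,D_j\rangle|>\rho/48$.

4. Take the step (2.2) with the pending batch, and empty it, whenever it has $b$ elements, an edge ends, or the phase ends.

The phase *succeeds* if the final true residuals on $P$ have magnitude at most $\rho/2$, or if the quota is reached and they have magnitude at most $2\rho$. We halt the procedure if an iterate leaves $\mathbb B$. Section 4 controls that event.

**Lemma 3.2 (Following the path).** *Suppose that Assumptions 1 and 2 hold, and that either $M\le\kappa$ or $L=0$.*

*(a) For every examined proposal, both $s_j$ and $\tilde s_j=r_{i_j}-\langle\phi_{i_j},u_{j-1}\rangle$ have the sign of $a_j$ and magnitude in $[\rho/16,2\rho]$. Moreover, $|a_j|/(4h\rho)\le\pi_j\le1$.*

*(b) At most $12M^{1/3}$ steps of the phase use fewer than $b$ examples.*

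*(c) The probability that the phase stays in $\mathbb B$ and does not succeed is at most*

$$\frac{73|P|^2M}{h\gamma}\exp\left(-\frac1{1152\,h\gamma}\right).$$

*Proof.* We prove (a) by induction on $j$. Three errors separate a true residual on $P$ from a linearized residual on the path.

- An unfinished piece contributes at most $\gamma h\rho/24\le\rho/48$.
- The vector $D$ contributes at most $\rho/48$, since the phase has not been aborted.
- The nonlinearity contributes nothing if $L=0$. Otherwise, Lemma 2.1 and the induction hypothesis bound it by $3c_0\lambda\cdot2h\rho B\le\rho/48$, because $h\lambda B\le1/16$.

The pending batch is emptied at the end of every edge. Hence $s_j$ and $\tilde s_j$ are each within $\rho/16$ of the linearized residual of $i_j$ at some point of the current edge. Lemma 3.1(a,b) gives their signs and magnitudes. The numerator of $\pi_j$ lies between $a_j/2$ and $3a_j/2$, and $|a_j|\le h\rho/24$. This proves (a).

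Part (b) holds because each edge produces at most one incomplete batch.

For (c), we first bound the probability of aborting. The choice of $\pi_j$ gives

$$D_j=(I-\omega_j\phi_{i_j}\phi_{i_j}^\top)D_{j-1}+\xi_j\phi_{i_j},$$

where $\xi_j$ has conditional mean zero and $|\xi_j|\le2h\rho$. Its conditional variance is at most

$$\pi_jh^2s_j^2\le3h\rho|a_j|=h\rho^2\omega_j/8 .$$

After the phase ends, continue this recursion with $\xi_j=0$. The sequences $i_j$ and $\omega_j$ are fixed at the start of the phase, and $\omega_j\gamma\le1$. We claim that

$$\mathbb E\exp\langle v,D_j\rangle\le\exp\left(h\rho^2\|v\|^2/8\right)\qquad\text{whenever }\|v\|\le\frac1{2h\rho\sqrt\gamma}.\tag{3.6}$$

Indeed, the vector $v'=(I-\omega_j\phi_{i_j}\phi_{i_j}^\top)v$ satisfies $\|v'\|^2\le\|v\|^2-\omega_j\langle\phi_{i_j},v\rangle^2$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\exp\langle v,D_j\rangle\le\exp\left(h\rho^2\omega_j\langle\phi_{i_j},v\rangle^2/8\right)\,\mathbb E\exp\langle v',D_{j-1}\rangle,$$

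and (3.6) follows by induction. Markov's inequality with $v=\pm\phi_i/(12h\gamma\rho)$ now gives

$$\mathbb P\left(|\langle\phi_i,D_j\rangle|>\rho/48\right)\le2\exp\left(-\frac1{1152\,h\gamma}\right).$$

There are $J\le|P|\left(12M^{1/3}+24M/(h\gamma)\right)\le36|P|M/(h\gamma)$ proposals. A union bound over $i$ and $j$ bounds the probability of aborting by the expression in (c) with $72$ in place of $73$.

Now suppose the phase is not aborted and stays in $\mathbb B$. Its final residuals are then within $\rho/16$ of linearized residuals on the path, and of those at the endpoint if every proposal was examined. By Lemma 3.1(c), it can fail only if the path has mass $M\rho/\gamma$, all proposals are examined, and fewer than $B$ are accepted. In that event $\sum_j\pi_j\ge M/(4h\gamma)\ge4B$.

Let $X_j$ count the acceptances among the first $j$ proposals. Then $\exp(-X_j+\frac12\sum_{j'\le j}\pi_{j'})$ is a supermartingale. So the event has probability at most $\exp(-B)\le\exp(-1/(32h\gamma))$, which completes the proof. □

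For linear models, these two lemmas already give a guarantee that involves no eigenvalue of $K$.

**Theorem 3.3 (Linear least squares).** *Suppose that the $f_i$ are affine, $\min\mathcal L=0$ and $\|\phi_i\|^2\le\gamma$. For $0<\varepsilon\le\gamma\|e(w_0)\|^2$, put $M=10^4\gamma\|e(w_0)\|^2/\varepsilon$. There are absolute constants $c,C>0$ such that, with $h=c/(\gamma\log(nM))$, some sequence of at most*

$$C\left(M/b+M^{1/3}\right)\log(nM)$$

*steps (2.2) reaches a point with $\max_ir_i(w)^2\le\varepsilon$.*

*Proof.* Take $\mathbb B=\mathbb R^d$ and $P=\{1,\dots,n\}$. Run phases with quota $B$ until $\rho^2\le\varepsilon$. By Lemma 3.2(a), each acceptance lowers $\|e(w)-u_j\|^2$ by

$$2hs_j\tilde s_j-h^2s_j^2\|\phi_{i_j}\|^2\ge h\rho^2/256 .$$

At the end of a phase, $e(w)-u_j$ is the new error. So all phases together accept at most $256\|e(w_0)\|^2/(h\varepsilon)<B$ examples, and the quota is never reached.

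Every successful phase therefore halves $\rho$. Initially $\rho^2\le\gamma\|e(w_0)\|^2$, so at most $\log_4M$ phases are needed. For small $c$, Lemma 3.2(c) shows that all of them succeed with positive probability. By Lemma 3.2(b), they take at most $B/b+12M^{1/3}\log_4M$ steps. □

Thus the loss after $T$ steps is $\tilde O\big(\gamma\|e(w_0)\|^2(\frac1{bT}+\frac1{T^3})\big)$. For uniform batches, the second term is $1/T$ without momentum and $1/T^2$ with acceleration.

## 4 Consequences for nonlinear least squares and wide neural networks

Theorem 3.3 inspects the whole dataset. We now show that a small random pool is enough, and we allow the model to be nonlinear. Set

$$M=\min\{b^{3/2},\kappa\},\qquad h=\frac{c}{\gamma\log(2M)},\qquad B=\left\lfloor\frac M{16h\gamma}\right\rfloor,\qquad\tau=h\lambda B,$$

where $c$ is a small absolute constant. Note that $M/(32\kappa)\le\tau\le1/16$.

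A **round** draws a pool $P$ of $B$ independent uniform indices and runs up to $\lceil\log_4B\rceil$ phases on it. The phases share a total quota of $B$. The round ends early if a phase does not succeed, if the quota is reached, or if all residuals on $P$ vanish. It is *successful* if all of its phases succeed. **Selected SGD** repeats such rounds.

**Theorem 4.1 (Batch size and iteration complexity).** *Suppose that Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12)$, and assume $\|e(w_0)\|\le\delta R/5$. With probability at least $1-2\delta$, selected SGD reaches a point $w\in\mathbb B$ with $\|e(w)\|^2\le\varepsilon\|e(w_0)\|^2$ within*

$$C\left(\frac\kappa b+\kappa^{1/3}\right)\log(2M)\log\frac1{\varepsilon\delta}$$

*steps. It draws at most $C\kappa\log(2M)\log\frac1{\varepsilon\delta}$ examples in total. Here $C$ is an absolute constant.*

The number of examples drawn, including the rejected ones, is thus within a factor $O(\log(2b))$ of the bound for single-example SGD. The proof rests on an estimate for one round.

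**Lemma 4.2 (One round).** *Suppose a round starts at $w$, where $e=e(w)$ satisfies $\|w-w_0\|+3\|e\|\le R$. Then the round stays in $\mathbb B$. Let $e^+$ be its final error, and let $\mu$ be as in Lemma 2.1. With $c_1=10^{-6}$,*

$$\mathbb E\|e^+\|^2\le(1-c_1\tau)\|e\|^2,\qquad \mathbb E\left[\|e^+\|+\tfrac{c_1}2\sqrt\lambda\,\mu\right]\le\|e\|.$$

*Proof.* Let $j$ range over the accepted proposals of the round, and let $\rho_j$ be the value of $\rho$ in the phase containing $j$. Let $u$ be as in Lemma 2.1, and put $Q=h\sum_j\rho_j^2$. There are at most $B$ acceptances and $|s_j|\le2\rho_j$, so Cauchy–Schwarz gives

$$\lambda\mu^2\le4\tau Q\le Q/4.\tag{4.1}$$

**Each acceptance makes progress.** Let $e_j=e-h\sum_{j'\le j}s_{j'}\phi_{i_{j'}}$. Then

$$\|e\|^2-\|e-u\|^2=\sum_j\left(2hs_j\langle\phi_{i_j},e_{j-1}\rangle-h^2s_j^2\|\phi_{i_j}\|^2\right).$$

Applying Lemma 2.1 to the earlier phases shows that $\langle\phi_{i_j},e_{j-1}\rangle$ is within $3c_0\lambda\mu$ of $\tilde s_j$. By Lemma 3.2(a), the sum lies between $Q/128-4h\gamma Q-6c_0\lambda\mu^2$ and $8Q+6c_0\lambda\mu^2$. Hence

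$$Q/256\le\|e\|^2-\|e-u\|^2\le9Q.\tag{4.2}$$

The same argument applies to any initial sequence of steps of the round, and it needs only that the iterates before the last one lie in $\mathbb B$. For such a sequence, (4.1) and (4.2) give $\|u\|\le2\|e\|$ and $\sqrt\lambda\mu\le8\|e\|$. By Lemma 2.1, the last iterate is within $3\|e\|$ of $w$. By induction, the round stays in $\mathbb B$.

**A successful round makes enough progress.** Define

$$\Gamma=\min_v\ \Big\{\|v\|^2+h\sum_{i\in P}\langle\phi_i,e-v\rangle^2\Big\},$$

where the sum counts the pool with multiplicity. We claim that $\Gamma\le28Q$ if the round is successful.

Let $\bar\rho$ be the largest final residual magnitude on $P$. The values of $\rho$ decrease from phase to phase, so $\bar\rho\le2\rho_j$ for all $j$. We also have $hB\bar\rho^2\le4Q$, as the following cases show.

- If $\bar\rho=0$, there is nothing to prove.
- If the quota is reached, then $Q\ge hB\bar\rho^2/4$.
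- Otherwise $\rho$ was halved $\lceil\log_4B\rceil$ times. The first phase then accepted some example $j$, and $hB\bar\rho^2\le h\rho_j^2\le Q$.

By Lemma 2.1, $|\langle\phi_i,e-u\rangle|\le\bar\rho+3c_0\lambda\mu$ for $i\in P$. Together with (4.1), this gives

$$|\langle u,e-u\rangle|\le4Q+3c_0\lambda\mu^2\le5Q,\qquad h\sum_{i\in P}\langle\phi_i,e-u\rangle^2\le8Q+18c_0^2\tau\lambda\mu^2\le9Q .$$

By (4.2), $\|u\|^2=\|e\|^2-\|e-u\|^2-2\langle u,e-u\rangle\le19Q$. Taking $v=u$ proves the claim.

**Averaging over the pool.** On $\mathcal V$, define $\Xi_k=(I+h\sum\phi_i\phi_i^\top)^{-1}$, where the sum runs over the first $k$ indices of the pool. Then $\Gamma=\langle e,(I-\Xi_B)e\rangle$. The Sherman–Morrison formula and (2.3) give

$$\mathbb E\,\Xi_{k+1}\preceq\mathbb E\,\Xi_k-\frac{h\lambda}{1+h\gamma}\,\mathbb E[\Xi_k^2]\preceq\mathbb E\,\Xi_k-\frac{h\lambda}2(\mathbb E\,\Xi_k)^2 .$$

The function $x-h\lambda x^2/2$ is increasing on $[0,1]$. Hence $\sigma_k=\|\mathbb E\,\Xi_k\|_{\rm op}$ satisfies $\sigma_{k+1}\le\sigma_k-h\lambda\sigma_k^2/2$, and so $1/\sigma_{k+1}\ge1/\sigma_k+h\lambda/2$. Therefore $\sigma_B\le(1+\tau/2)^{-1}\le1-\tau/3$, which gives $\mathbb E\,\Gamma\ge\tau\|e\|^2/3$.

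Put $Y=1/(h\gamma)$, so that $M\le\exp(cY)$ and $B\le MY$. Given the pool, Lemma 3.2(c) bounds the probability of an unsuccessful round by $73(MY)^4\exp(-Y/1152)$. This is at most $1/2$ when $c$ is small enough. We conclude that

$$\mathbb E\,Q\ge\tau\|e\|^2/168.\tag{4.3}$$

**Conclusion.** Lemma 2.1 and (4.1) give $\|e^+\|\le\|e-u\|+6c_0\sqrt{\tau Q}$. Square this, and use (4.2) and $2\sqrt{\tau Q}\|e\|\le Q+\tau\|e\|^2$, to obtain

$$\|e^+\|^2\le\|e\|^2-Q/512+6c_0\tau\|e\|^2 .$$

By (4.3),

$$\mathbb E\|e^+\|^2\le\|e\|^2-c_1\left(\mathbb E\,Q+\tau\|e\|^2\right),$$

which proves the first inequality. The second is trivial if $e=0$. Otherwise, concavity of the square root and (4.1) give

$$\mathbb E\|e^+\|\le\|e\|-c_1\frac{\mathbb E\,Q+\tau\|e\|^2}{2\|e\|}\le\|e\|-c_1\sqrt{\tau\,\mathbb E\,Q}\le\|e\|-\frac{c_1}2\sqrt\lambda\,\mathbb E\mu .\qquad\square$$

*Proof of Theorem 4.1.* Let $w^{(k)}$ be the iterate after $k$ rounds, and let $\mu^{(k)}$ be the total of $\mu$ over those rounds. Define

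$$Z_k=\|e(w^{(k)})\|+\tfrac{c_1}2\sqrt\lambda\,\mu^{(k)},$$

and stop at the first $k$ with $Z_k>\|e(w_0)\|/\delta$. Before stopping, Lemma 2.1 and $4c_0\le c_1/2$ give, inductively,

$$\|w^{(k)}-w_0\|+3\|e(w^{(k)})\|\le\|e(w_0)\|+4\|e(w^{(k)})\|+4c_0\sqrt\lambda\,\mu^{(k)}\le\|e(w_0)\|+4Z_k\le R .$$

So Lemma 4.2 applies to every round begun before stopping. The stopped process $Z_k$ is therefore a nonnegative supermartingale, and it stops with probability at most $\delta$.

The same lemma shows that the expectation of $\|e(w^{(k)})\|^2$, restricted to the event of not having stopped, is at most $(1-c_1\tau)^k\|e(w_0)\|^2$. By Markov's inequality, $O(\frac\kappa M\log\frac1{\varepsilon\delta})$ rounds suffice, with a further failure probability of at most $\delta$.

Each round draws $B=O(M\log(2M))$ examples. Since $M/b\le M^{1/3}$, it takes at most

$$B/b+12M^{1/3}\lceil\log_4B\rceil=O\left(M^{1/3}\log(2M)\right)$$

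steps. Finally, $\kappa M^{-2/3}=\max\{\kappa/b,\kappa^{1/3}\}$. □

We now specialize to neural networks. Let $f(w,x)$ be a fully connected network of depth $\ell$ with a linear scalar output, whose hidden layers have width $m$. Each layer is scaled by the inverse square root of its fan-in, and $w_0\sim N(0,I)$. The activation is twice differentiable with bounded first and second derivatives. The inputs $x_i$ are bounded, and $f_i(w)=f(w,x_i)$. The notation $\tilde O$ and $\tilde\Omega$ hides logarithms and constants depending on the depth, the activation and the input bound.

**Theorem 4.3 (Transition to linearity; Liu et al., 2020, as recalled in Liu et al., 2023).** *Fix $R\ge1$. With probability at least $1-2\exp(-m\ell/2)-m^{-\Theta(\ln m)}$ over $w_0$, we have $\|\nabla^2f_i(w)\|_{\rm op}=\tilde O(R^{3\ell}/\sqrt m)$ for all $w\in\mathbb B$ and all $i$.*

Fix numbers $0<\lambda\le\gamma$ and $C_0>0$. Let $p$ be the probability that at least one of the bounds

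$$\lambda_{\min}(K)\ge\lambda,\qquad\max_i\|\nabla f(w_0,x_i)\|^2\le\gamma,\qquad2\mathcal L(w_0)\le C_0$$

fails at initialization. See Du et al. (2019) for conditions on the data under which $\lambda_{\min}(K)$ stays bounded away from zero as $m$ grows.

**Theorem 4.4 (Selected SGD for wide neural networks).** *Fix $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12)$. Put $R=\max\{1,\,5\delta^{-1}\sqrt{C_0/\lambda}\}$, and suppose that*

$$m=\tilde\Omega\left(\gamma R^{6\ell+2}/\lambda^2\right).$$

*Then for every $b$, with probability at least $1-p-2\delta-2\exp(-m\ell/2)-m^{-\Theta(\ln m)}$, selected SGD reaches a point with $\mathcal L(w)\le\varepsilon\mathcal L(w_0)$ within*

$$C\left(\frac\kappa b+\kappa^{1/3}\right)\log\left(2\min\{b,\kappa\}\right)\log\frac\kappa{\varepsilon\delta}$$

*steps.*

*Proof.* Outside an event of probability $p$, the kernel is nonsingular, Assumption 1 holds, and $\|e(w_0)\|^2\le C_0/\lambda$. Theorem 4.3 and the bound on $m$ give Assumption 2. Apply Theorem 4.1 with accuracy $\varepsilon/\kappa$, and use (2.3). □

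The required width does not depend on $b$. It has the same dependence on $R$ and $\lambda$ as the width that Anonymous (n.d.) requires for uniform sampling.

## 5 A matching lower bound

The lower bound covers every sequence of the form

$$w_t\in w_0+\operatorname{span}\{r_i(w_s)\nabla f_i(w_s):\ s<t,\ i\in S_s\},\qquad|S_s|\le b.\tag{5.1}$$

This includes arbitrary stepsizes, momentum and weights on the examples, all chosen with full knowledge of the problem. The argument is the classical chain construction of Nesterov (2004).

**Theorem 5.1 (Optimality).** *For every $\kappa\ge2$ and $b\ge1$, there is a problem with affine $f_i$ and nonsingular $K$ that satisfies Assumption 1 with $\gamma/\lambda\le\kappa$ and has the following property. Every sequence (5.1) obeys*

$$\|e(w_t)\|^2>\tfrac12\|e(w_0)\|^2\qquad\text{for all }t<\tfrac1{12}\left(\kappa/b+\kappa^{1/3}\right).$$

*Proof.* We use two problems on $\mathbb R^n$, writing $w[i]$ for the $i$th coordinate. In both, $w_0=0$ and the unique solution is the all-ones vector. The conclusion therefore holds as long as $w_t$ has fewer than $n/2$ nonzero coordinates.

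First take $n=\lfloor\kappa\rfloor$ and $r_i(w)=w[i]-1$. Then $\gamma=1$ and $\lambda=1/n$. The vector $w_t$ has at most $tb$ nonzero coordinates, so the conclusion holds for $t<\kappa/(4b)$.

Next take $n=\lfloor(\kappa/2)^{1/3}\rfloor$, with $r_1(w)=w[1]-1$ and $r_i(w)=w[i]-w[i-1]$ for $i\ge2$. We may take $\gamma=2$. Every $v$ satisfies $v[i]=\sum_{k\le i}\langle\phi_k,v\rangle$, so $\|v\|^2\le n^2\sum_k\langle\phi_k,v\rangle^2$, and we may take $\lambda=n^{-3}$.

If $w_s$ is supported on the first $s$ coordinates, then $r_i(w_s)=0$ for $i>s+1$. By induction, $w_t$ is supported on the first $t$ coordinates. The conclusion therefore holds for $t<\kappa^{1/3}/6$.

Choosing whichever problem gives the larger bound completes the proof. □

This is a worst-case statement in terms of $\kappa$ and $b$, and individual problems can be easier. For instance, when $\|K\|_{\rm op}/\lambda<\kappa^{1/3}$, the bound (1.1) is already at least as good as ours.

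## 6 Conclusion

When batches may be chosen, the worst-case number of SGD steps on nearly linear interpolating models is $\kappa/b+\kappa^{1/3}$, up to logarithms. The plain update attains this bound on wide neural networks, using only small random pools. The threshold $\gamma/\|K\|_{\rm op}$ is thus a property of uniform sampling, and selection extends linear scaling to batch size $\kappa^{2/3}$.

Three questions remain open. The first is whether repeated examples within a batch can be avoided. The second is whether the result extends to vector outputs when whole examples must be selected. The third is whether the selection can be made cheap and parallel enough to save wall-clock time.

## References

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Anonymous. SGD batch saturation for training wide neural networks. Manuscript under double-blind review, n.d.

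O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

J. De Loera, J. Haddock, and D. Needell. A sampling Kaczmarz–Motzkin algorithm for linear feasibility. *SIAM Journal on Scientific Computing*, 39, 2017.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

R. Dwivedi and L. Mackey. Kernel thinning. *COLT*, 2021.

T. Evans, N. Parthasarathy, H. Merzić, and O. Hénaff. Data curation via joint example selection further accelerates multimodal learning. *NeurIPS*, 2024.

S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

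N. Golmant et al. On the computational inefficiency of large batch sizes for stochastic gradient descent. arXiv:1811.12941, 2018.

P. Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. arXiv:1706.02677, 2017.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

W. Liu et al. Iterative machine teaching. *ICML*, 2017.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

S. Ma and M. Belkin. Kernel machines that adapt to GPUs for effective large batch training. *MLSys*, 2019.

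B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*, 2014.

D. Needell and J. Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. *Linear Algebra and its Applications*, 441, 2014.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32, 2004.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

C. Shallue et al. Measuring the effects of data parallelism on neural network training. arXiv:1811.03600, 2018.

J. T. Wang, T. Wu, D. Song, P. Mittal, and R. Jia. GREATS: Online selection of high-quality data for LLM training in every iteration. *NeurIPS*, 2024.

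B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. *NeurIPS*, 2021.
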